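\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\off}{\mathrm{off}}
\newcommand{\Nad}{N_{\mathrm{ad}}}
\newcommand{\Npre}{N_{\mathrm{pre}}}
\newcommand{\Pol}{\mathcal{P}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\title{Lower Bounds for Joint Steering and Extrinsic Calibration\\ with a Polynomial Steering Law\\[0.4em]\large Technical Report}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This report counts the constant steering settings that a bicycle-model vehicle must drive to calibrate itself uniquely from noise-free LiDAR odometry. The speed is not measured, and the planar extrinsics, the wheelbase, and the steering law are unknown. Three settings are necessary and sufficient when the law has only an unknown bias. When it is an increasing polynomial of degree at most $d$, the number is $d+3$ for $d=1,2$, and any distinct settings will do. The situation changes at $d=3$. For every $d\ge3$, the worst-case number is exactly $d+4$ if settings are chosen adaptively. For a preplanned trajectory it is strictly larger, and lies between $2d+1$ and $2d+4$. For large $d$, any $2d-2$ preplanned settings can fail even to decide between two prescribed geometries whose lateral offsets differ by at most half a wheelbase, with a steering range that does not shrink with $d$.
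\end{abstract}

\section{Introduction}
A calibration trajectory must separate errors in the steering system from errors in the sensor mounting. Mishra~\cite{mishra} shows by a rank computation that one straight segment and one arc make pose, planar LiDAR extrinsics, and steering bias locally weakly observable. That analysis takes the speed and wheelbase as known, and takes the steering reading to be correct up to a constant. The companion paper~\cite{companion} lists wheelbase and wheel radius among the parameters still to be included. This report asks how far these assumptions can be removed, and how many motion primitives the removal costs.

Earlier calibration methods treat a fixed, small set of parameters, for differential-drive robots~\cite{censi} and for tricycle vehicles driving circular segments~\cite{kallasi}. The nonholonomic constraint is also known to give extrinsic information without wheel odometry~\cite{zd}. The closest general results are Sontag's~\cite{s96,s02,s26}. For an analytic model with $r$ parameters, $r+1$ generic experiments separate one given parameter from all those distinguishable from it, and $2r+1$ separate all distinguishable pairs. His matching examples are specially constructed responses, so they give no lower bound for a vehicle. For a steering law of degree $d$ the effective dimension is $r=d+3$. Once identifiability is established, this theory places the worst-case number of preplanned settings between $d+3$ and $2d+7$. The counts proved here are as follows.
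\begin{center}
\begin{tabular}{lcc}
\hline
Increasing steering law & Adaptive & Preplanned\\
\hline
unknown bias only & $3$ & $3$\\
degree at most $d$, \ $d=1,2$ & $d+3$ & $d+3$\\
degree at most $3$ & $7$ & $8$ to $10$\\
degree at most $d$, \ $d\ge4$ & $d+4$ & $2d+1$ to $2d+4$\\
arbitrary smooth & impossible & impossible\\
\hline
\end{tabular}
\end{center}
The main contributions are the lower bounds for $d\ge3$ and the global uniqueness for $d\le2$. The upper bounds $d+4$ and $2d+4$ adapt Sontag's dimension argument.

The report first reduces indistinguishability to one scalar equation. It then examines arbitrary, adaptive, and preplanned settings, and lastly shows that the doubling persists for prescribed geometries.

\section{Problem Setup and Indistinguishability Relation}
Let $u\in I=[-1,1]$ be the normalized steering reading and $p(u)$ the true steering angle. A law $p$ is \emph{admissible} if it is smooth and satisfies $|p|<\pi/2$ and $p'>0$ on $I$. The dynamics are
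\[
\dot x=v\cos\theta,\qquad \dot y=v\sin\theta,\qquad \dot\theta=\frac vL\tan p(u).
\]
A \emph{vehicle} is a tuple $(x_\off,y_\off,\theta_\off,L,p)$ with $L>0$ and $p$ admissible. The first three entries give the LiDAR pose in the rear-axle frame, with yaw taken modulo $2\pi$. We write $\Pol_d$ for the real polynomials of degree at most $d$, and take $d\ge1$ for steering laws. The \emph{bias-only} class has $p(u)=\delta u-b$ with $\delta$ known.

On each segment the vehicle holds a setting $u$ and drives at an unknown speed $v(t)>0$. Settings are changed at rest, and the LiDAR motion is recorded exactly. With $R$ denoting planar rotation, the linear and angular velocity of the LiDAR in its own frame is $v/(L\cos p)$ times
\[
\xi(u)=\begin{bmatrix}R(-\theta_\off)&0\\0&1\end{bmatrix}
\begin{bmatrix}L\cos p(u)-y_\off\sin p(u)\\ x_\off\sin p(u)\\ \sin p(u)\end{bmatrix}.
\]
Since $v$ is unknown, a segment reveals exactly the ray $\mathbb R_{>0}\,\xi(u)$. Two distinct vehicles are \emph{twins on} $U\subset I$ if their rays agree at every $u\in U$. With suitable speeds, twins produce identical records. Once the extrinsics are known, the vehicle pose relative to its start follows from the record.

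For vehicles with $p\in\Pol_d$, define:
\begin{itemize}
\item $\Npre(d)$, the least size of a set $U$ on which there are no twins;
\item $\Nad(d)$, the least $N$ such that a deterministic rule, choosing each setting from the earlier observations, identifies every vehicle within $N$ settings.
\end{itemize}
Clearly $\Nad\le\Npre$. If one vehicle has a twin on every set of $N$ settings, then $\Nad>N$. Indeed, a rule run on that vehicle makes the same choices and gives the same answer on the corresponding twin.

For $\tau=\mu+i\lambda$ with $\lambda>0$, let
\[
f_\tau(t)=\arg(\cos t+\tau\sin t),\qquad f_\tau(0)=0,
\]
using the continuous branch. Then $f_i$ is the identity, $f_\tau^{-1}=f_{(i-\mu)/\lambda}$, and
\begin{equation}\label{eq:f}
\tan f_\tau(t)=\frac{\lambda\tan t}{1+\mu\tan t},\qquad
\frac1{f_\tau'(t)}=\frac{(\cos t+\mu\sin t)^2+\lambda^2\sin^2t}{\lambda}.
\end{equation}

\begin{lemma}\label{lem:twin}
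Let $U$ contain at least two settings. The vehicles $(x_\off,y_\off,\theta_\off,L,p)$ and $(\tilde x_\off,\tilde y_\off,\tilde\theta_\off,\tilde L,q)$ have the same rays on $U$ if and only if $\tilde x_\off=x_\off$, $\tilde\theta_\off=\theta_\off$, and
\begin{equation}\label{eq:twin}
q(u)=f_\tau(p(u))\quad(u\in U),\qquad
\tau=\frac{\tilde y_\off-y_\off+i\tilde L}{L}.
\end{equation}
\end{lemma}
\begin{proof}
For $u_1<u_2$,
\[
\xi(u_1)\times\xi(u_2)=L\sin\big(p(u_2)-p(u_1)\big)\,
(-\sin\theta_\off,\,-\cos\theta_\off,\,x_\off)^\top .
\]
The prefactor is positive, so two rays determine $\theta_\off$ and $x_\off$. When these agree, equality of the rays at $u$ means that, for some $c>0$,
\[
c\sin q=\sin p,\qquad c(\tilde L\cos q-\tilde y_\off\sin q)=L\cos p-y_\off\sin p .
\]
Equivalently, $c\tilde Le^{iq}=L(\cos p+\tau\sin p)$. Since $|f_\tau(p)|<\pi$, this is \eqref{eq:twin}.
\end{proof}

For $\tau$ near $i$, the law $f_\tau\circ p$ is admissible. If arbitrary smooth laws are allowed, no trajectory can therefore determine $L$ or $y_\off$.

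A second form of $f_\tau$ will be useful. The formula $\bar z=(\tau-i)/(\tau+i)$ identifies the upper half-plane with the disc $|z|<1$. Since
\[
\cos t+\tau\sin t=\tfrac12(1-i\tau)e^{it}(1-\bar ze^{-2it}),
\]
there is a constant $c_\tau$ with
\begin{equation}\label{eq:F}
f_\tau(t)=t+c_\tau+F_z(t),\qquad
F_z(t)=-\arg(1-ze^{2it})=\im\sum_{n\ge1}\frac{z^ne^{2int}}n .
\end{equation}
For $z\ne0$, the function $F_z$ takes each value at most twice on $(-\pi/2,\pi/2)$, because a ray meets a circle at most twice.

\section{Global Observability Analysis}
Settings in a list are always distinct, and $[t_1,\dots,t_j]F$ denotes a divided difference.

\subsection*{1) Arbitrary Settings: Exact Counts for $d\le2$}
\begin{theorem}\label{thm:low}
\begin{enumerate}
\item[(a)] The bias-only class has no twins on any three settings. For $d=1,2$, the class $\Pol_d$ has no twins on any $d+3$ settings. For every $d\ge1$, it has none on any $6d-2$ settings.
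\item[(b)] Every vehicle with law in $\Pol_d$ has a twin in that class on any $d+2$ settings. The same holds in the bias-only class on any two settings.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Suppose \eqref{eq:twin} holds at $N\ge3$ settings. If $q-p$ is constant, then $F_z$ takes one value three times. Hence $z=0$, $\tau=i$, and the vehicles coincide. This settles the bias-only class, which is an instance of classical three-point resection. In the other cases it remains to show that $q-p$ is constant.

Let $Sp=p'''/p'-\frac32(p''/p')^2$ be the Schwarzian derivative, and put
\[
\Sigma p=S(\tan p)=Sp+2p'^2 .
\]
We claim that $\Sigma p-\Sigma q$ has at least $N-3$ zeros. This is an interval analogue of Ghys's theorem on zeros of the Schwarzian; see~\cite{ot}.

On the convex hull of the settings, $\hat p=f_\tau\circ p$ is increasing and agrees with $q$ at both ends, so $|\hat p|<\pi/2$. By \eqref{eq:f} and M\"obius invariance, $\Sigma\hat p=\Sigma p$. Define $h$ by $\tan q=h(\tan\hat p)$. Then $h'>0$ and $h$ has $N$ fixed points. By Rolle's theorem, $(h')^{-1/2}$ equals $1$ at $N-1$ points, so
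\[
\big((h')^{-1/2}\big)''=-\tfrac12(h')^{-1/2}\,Sh
\]
vanishes at $N-3$ points. The chain rule $\Sigma q-\Sigma\hat p=(Sh)(\tan\hat p)\,\big((\tan\hat p)'\big)^2$ proves the claim.

The polynomial $(p'q')^2(\Sigma p-\Sigma q)$ has degree at most $6d-6$. It therefore vanishes identically if $N\ge6d-2$, which includes $d=1$, $N=4$.

For $d=2$, the functions $a=p'$ and $c=q'$ are positive and affine, and $k=a'c-ac'$ is constant. Direct calculation gives
\[
J:=\frac{\Sigma p-\Sigma q}{2ac}=\frac ac-\frac ca+\frac{3k}8\big((ac)^{-2}\big)',\qquad
J'=k\Big(\frac1{a^2}+\frac1{c^2}+\frac38\big((ac)^{-2}\big)''\Big).
\]
The function $(ac)^{-2}=\exp(-2\log a-2\log c)$ is convex, so $J$ is strictly monotone or constant. Five settings give two zeros, and hence $J\equiv0$.

In every case $\Sigma p=\Sigma q$ as rational functions. The polynomial $2(p'^2-q'^2)=Sq-Sp$ then tends to zero at infinity, so it is zero. Positivity gives $p'=q'$, as required.

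(b) The function $\tau\mapsto[u_1,\dots,u_{d+2}](f_\tau\circ p)$ is real, harmonic, and zero at $\tau=i$. By the mean value property, it has a zero on every small circle about $i$. At such a zero, some $q\in\Pol_d$ satisfies \eqref{eq:twin}. This $q$ is close to $p$, and so is admissible. For the bias-only class, use $[u_1,u_2](f_\tau\circ p)-\delta$ instead.
\end{proof}

One more arc than in~\cite{mishra} thus replaces both the speed sensor and the known wheelbase, and gives global uniqueness. A fourth setting recovers the steering ratio, and a fifth recovers a quadratic term.

\subsection*{2) Adaptive Settings: $d\ge3$}
\begin{theorem}\label{thm:ad}
For every $d\ge3$, $\Nad(d)=d+4$. Moreover, there is $\varepsilon_d>0$ such that a vehicle with the linear law $p(u)=\varepsilon u$, $0<\varepsilon<\varepsilon_d$, has a twin with law in $\Pol_d$ on every set of $d+3$ settings.
\end{theorem}
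\begin{proof}[Proof of the lower bound]
Put $t_j=\varepsilon u_j$. By \eqref{eq:F} and Newton's interpolation formula, \eqref{eq:twin} has a solution $q\in\Pol_d$ exactly when
\begin{equation}\label{eq:dd}
[t_1,\dots,t_{d+2}]F_z=0,\qquad [t_1,\dots,t_{d+3}]F_z=0 .
\end{equation}
We seek a solution with $z\ne0$. As $\varepsilon\to0$, the left sides tend to $F_z^{(j+1)}(0)/(j+1)!$ for $j=d,d+1$. The convergence is uniform in the settings and locally uniform in $z$.

Write $z=-e^w$ with $\re w<0$, and put $\Lambda_j(w)=\sum_{n\ge1}n^jz^n$. Then $\Lambda_j'=\Lambda_{j+1}$ and
\[
F_z^{(j+1)}(0)=2^{j+1}\im\big(i^{j+1}\Lambda_j(w)\big).
\]
Let $k$ be the even member of $\{d,d+1\}$ and $\ell$ the odd one. Up to nonzero constants, the two limits are $\re\Lambda_k$ and $\im\Lambda_\ell$.

\emph{A common zero.} We have $\Lambda_0=-(1+T)/2$ with $T=\tanh(w/2)$, which extends each $\Lambda_j$ to the real line. For $j\ge1$, $\Lambda_j$ is a polynomial of degree $j+1$ in $T$ that is divisible by $1-T^2$. Rolle's theorem, with the zeros at $\pm\infty$, gives inductively $j-1$ distinct real zeros. The degree shows that they are all simple. Since $k\ge4$ and $\Lambda_k$ is odd, $\Lambda_k$ has a simple zero $s_0<0$. Both limits vanish there.

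\emph{A sign change.} Near $s_0$, the set $\re\Lambda_k=0$ is an analytic arc $\gamma(\sigma)=s(\sigma)+i\sigma$. Conjugation symmetry shows that $s$ is even and that $H(\sigma)=\im\Lambda_\ell(\gamma(\sigma))$ is odd.

Suppose $H\equiv0$. Along $\gamma$, the function $\Lambda_k$ is then purely imaginary and $\Lambda_\ell$ is real. Both are nonzero for small $\sigma\ne0$. If $\ell=k+1$, differentiating $\Lambda_k(\gamma)$ shows that $\Lambda_\ell(\gamma)\gamma'$ is purely imaginary. If $\ell=k-1$, differentiating $\Lambda_\ell(\gamma)$ shows that $\Lambda_k(\gamma)\gamma'$ is real. In both cases $\gamma'$ is purely imaginary, so $s\equiv s_0$. The analytic function
\[
\re\Lambda_k(s_0+i\sigma)=\sum_{n\ge1}n^k(-e^{s_0})^n\cos n\sigma
\]
then vanishes identically, although its Fourier coefficients do not. This contradiction shows that $H(-\sigma_0)=-H(\sigma_0)\ne0$ for small $\sigma_0>0$.

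\emph{Persistence.} Consider the curvilinear rectangle $w=\gamma(\sigma)+\rho$ with $|\sigma|\le\sigma_0$ and $|\rho|\le\rho_0$. Choose first $\sigma_0$ and then $\rho_0$ small. The rectangle lies in $\re w<0$. Since $\Lambda_k'(s_0)$ is real and nonzero, $\re\Lambda_k$ has strictly opposite signs on the sides $\rho=\pm\rho_0$. Also, $\im\Lambda_\ell$ has strictly opposite signs on the sides $\sigma=\pm\sigma_0$.

For small $\varepsilon$, the left sides of \eqref{eq:dd} inherit these sign conditions, whatever the settings. The Poincar\'e--Miranda theorem states that two continuous functions with such signs have a common zero in the rectangle. At that zero, $z=-e^w\ne0$.

Finally, $q(u)=Q(\varepsilon u)$, where $Q\in\Pol_d$ interpolates $f_\tau$ at $t_1,\dots,t_{d+1}$. The difference between $Q$ and the degree-$d$ Taylor polynomial of $f_\tau$ tends to zero, uniformly in the settings and over the rectangle. There $f_\tau(0)=0$, and $f_\tau'(0)=\im\tau$ has a positive lower bound. Hence $q$ is admissible for small $\varepsilon$.
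\end{proof}

Call a set \emph{$k$-thin} if it is covered by countably many connected real-analytic submanifolds of dimension at most $k$. We use the following standard fact~\cite[Appendix A]{s96}. On a connected analytic manifold of dimension $k\ge1$, the zero set of an analytic function that is not identically zero is $(k-1)$-thin.

\begin{proof}[Proof of the upper bound]
Drive any $d+1$ settings, and fix one vehicle consistent with them. By Lemma~\ref{lem:twin} and interpolation, the consistent vehicles are parametrized by $\tau$ in an open subset of the plane. For each $u$, the unit vector along the observed ray is real analytic in $\tau$. By Theorem~\ref{thm:low}, two candidates agree at only finitely many settings.

Suppose the remaining candidates form a $k$-thin subset of this open set, with $k\ge1$. Pick two points in each covering manifold of positive dimension. All but countably many settings separate all these pairs; drive one that does. The observation is nonconstant on each such manifold, so the remaining candidates form a $(k-1)$-thin set. After two steps they are countable, and one further setting separates every pair of them. The total is $(d+1)+2+1$.
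\end{proof}

For $d\ge3$, even a driver who has correctly guessed this linear vehicle cannot confirm the guess with $d+3$ settings. The threshold appears because $\Lambda_k$ has a negative zero for even $k\ge4$, while $\Lambda_2$ has none.

\subsection*{3) Preplanned Settings: Doubling of the Count}
\begin{theorem}\label{thm:pre}
For every $d\ge1$,
\[
2d+1\le\Npre(d)\le2d+4,
\]
and $\Npre(3)\ge8$. In particular, $\Npre(d)>\Nad(d)$ exactly when $d\ge3$. The lower bounds remain valid if the speed and all three extrinsics are known.
\end{theorem}

The lower bounds start from two polynomials with high-order contact at a single point. The next lemma spreads that contact over prescribed settings.

\begin{lemma}\label{lem:spread}
Let $A_0,B_0\in\Pol_d$, and let $\Phi(\eta,a,b)$ be real analytic near $(0,A_0(0),B_0(0))$. Suppose that $\Phi(0,A_0(t),B_0(t))=O(t^N)$. Suppose also that the linearization along this curve,
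\[
\Pol_d^2\ni(\dot A,\dot B)\longmapsto\Phi_a\dot A+\Phi_b\dot B\pmod{t^N},
\]
is onto. Fix $N$ settings $u_j$. For all small $\varepsilon,\eta>0$ there are $A,B\in\Pol_d$ with $\Phi(\eta,A(\varepsilon u_j),B(\varepsilon u_j))=0$ for every $j$, and $(A,B)\to(A_0,B_0)$ as $\varepsilon,\eta\to0$.
\end{lemma}
\begin{proof}
The differences $[\varepsilon u_1,\dots,\varepsilon u_j]\,\Phi(\eta,A,B)$, $1\le j\le N$, are analytic in $(A,B,\eta,\varepsilon)$, also at $\varepsilon=0$. There they are the first $N$ Taylor coefficients. Apply the implicit function theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pre}]
\emph{Lower bound.} We use the Butterworth factorization of $1+(-1)^dt^{2d}$. Such factorizations are a known device for approximating conics by polynomial curves~\cite{conic}. No root lies on the imaginary axis. Let $B_0(t)=\prod(1-t/\zeta)$, taken over the $d$ roots with $\re\zeta<0$, and let $A_0(t)=B_0(-t)$. These real polynomials are coprime, and
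\[
A_0B_0=1+(-1)^dt^{2d},\qquad A_0(0)=B_0(0)=1,\qquad A_0'(0)<0<B_0'(0).
\]
Take $\Phi=\eta^{-2}\tan(\eta a)\tan(\eta b)-1$, which equals $ab-1$ at $\eta=0$. By coprimality, $B_0\dot A+A_0\dot B$ attains every polynomial of degree below $2d$. Lemma~\ref{lem:spread} therefore applies to any $2d$ settings. For small $\varepsilon$ and $\eta$, the laws
\[
p(u)=\frac\pi2-\eta A(\varepsilon u),\qquad q(u)=\eta B(\varepsilon u)
\]
are admissible and satisfy $\tan q=\eta^2\tan p$ at the settings. With $\tilde L=\eta^2L$ and equal extrinsics, the vehicles have equal curvatures there. They give equal records even at equal speeds.

\emph{The cubic case.} Let $\lambda=\sqrt{2/3}$ and $f=f_{i\lambda}$. Then
\[
f'(t)=\frac{\lambda}{1-\frac13\sin^2t}=\lambda\Big(1+\frac{t^2}3-\frac{t^6}{45}+O(t^8)\Big).
\]
Take $\Phi=f(a)-b$, $A_0=t$, and $B_0=\lambda(t+t^3/9)$, so that $\Phi(A_0,B_0)=O(t^7)$. In the linearization $f'\dot A-\dot B$, the term $\dot B$ supplies all cubics. Modulo cubics and $t^7$, the choices $\dot A=t^2,t^3,1$ give nonzero multiples of $t^4,t^5,t^6$. Lemma~\ref{lem:spread} yields twins on any seven settings, with $\tilde L=\lambda L$ and with equal extrinsics and curvatures.

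\emph{Upper bound.} Twins on more than $d$ settings have $z\ne0$. Write $z=\varrho e^{2i\beta}$ with $0<\varrho<1$, and put $P=p+\beta$ and $Q=q+\beta-c_\tau$. By \eqref{eq:F}, relation \eqref{eq:twin} becomes
\[
G(P,Q,\varrho;u):=Q(u)-P(u)-F_\varrho(P(u))=0 .
\]
The triples in $\Pol_d^2\times(0,1)$ with $P$ nonconstant form an open set of dimension $2d+3$. For each triple, $G$ is analytic in $u\in\mathbb R$. If it vanished identically, $Q-P$ would be bounded and hence constant, making $F_\varrho$ constant on an interval. This is impossible, so $G$ has finitely many zeros in $I$.

Suppose the triples that solve the equations chosen so far form a $k$-thin set. Pick one point in each covering manifold, and choose a new setting at which $G$ is nonzero at all these points. The solutions now form a $(k-1)$-thin set, or the empty set if $k=0$. None remain after $2d+4$ steps.

The comparison with $\Nad$ follows from Theorems~\ref{thm:low} and~\ref{thm:ad}, since $8>7$ and $2d+1>d+4$ for $d\ge4$.
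\end{proof}

The cubic twins have nearly linear laws and wheelbases that differ by about $18\%$. The general twins above are extreme, with a tiny steering range and a large wheelbase ratio. For large $d$, the last case removes both features at a cost of two settings.

\subsection*{4) Prescribed Geometries: $2d-2$ Settings}
Fix two distinct pairs $(L,y_\off)$ and $(\tilde L,\tilde y_\off)$ with $|\tilde y_\off-y_\off|\le L/2$, and let $\tau\ne i$ be as in \eqref{eq:twin}. The other two extrinsics are common to both vehicles. By \eqref{eq:f},
\[
1/f_\tau'(t)=m_0+m_1\sin2(t-t_0),\qquad m_0>|m_1|>0,\quad |t_0|\le\pi/4 .
\]
Define
\[
p_*(u)=t_0+\tfrac12\arcsin(u/4),\qquad q_*=f_\tau\circ p_* .
\]
Since $|p_*|<\pi/3$ and $|\mu|\le1/2$, we have $\cos p_*+\mu\sin p_*>0$. Both laws are therefore admissible. The law $p_*$ is nearly linear and sweeps about $14.5^\circ$.

\begin{theorem}\label{thm:robust}
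There are constants $C$ and $d_0$, depending only on $\tau$, with the following property. For every $d\ge d_0$ and every set $U$ of $2d-2$ settings, there are admissible $p,q\in\Pol_d$ that make the two prescribed geometries twins on $U$ and satisfy
\[
\|p-p_*\|_{C^1(I)}+\|q-q_*\|_{C^1(I)}\le C\,(0.97)^d .
\]
\end{theorem}

The gain in order obtained by reparametrizing a planar curve is familiar from geometric Hermite interpolation~\cite{bhs}. Here the parameter values are prescribed, the polynomials must be monotone, and the arc has fixed size. The law $p_*$ is chosen so that the slope $dp_*/dq_*$ is affine in $u$. A tangential perturbation by a polynomial $g$ of degree $d-1$ then stays in $\Pol_d^2$. It leaves an error proportional to $g^2$, which can be adjusted to vanish at $2d-2$ points.

\begin{proof}
Put $n=d-1$ and $\eta=0.9^{\,n/3}$. Throughout, $n$ is large and the constants $C$ depend only on $\tau$.

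\emph{Step 1: expansion of the relation.} Let $\varphi=f_\tau^{-1}$ and $m(u)=m_0+m_1u/4$. On $I$ we have $\varphi'(q_*)=m$ and $q_*'=p_*'/m$. Since $m$ has no zero in $|u|<4$, both $p_*$ and $q_*$ extend holomorphically to that disc. By \eqref{eq:f}, $1/\varphi'$ is entire, so $\varphi'(q_*)=m$ throughout the disc. Consequently
\[
\Psi(u,s):=\int_0^s\big(\varphi'(q_*(u)+\sigma)-m(u)\big)\,d\sigma=\omega(u)s^2+s^3\Psi_1(u,s)
\]
is holomorphic on a neighborhood of $\{|u|\le7/2\}\times\{0\}$, as is $\Psi_1$. Differentiating $\varphi'(q_*)=m$ gives $2\omega q_*'=m_1/4$, so $\omega$ has no zeros. For $u\in I$ and small real $s$,
\begin{equation}\label{eq:expand}
\varphi(q_*+s)=p_*+ms+\Psi(u,s).
\end{equation}

\emph{Step 2: an approximate square root.} Let
\[
W(u)=\prod_{j=1}^{2n}\tfrac25(u-u_j),\qquad D=\{u\in\mathbb C:|W(u)|\le1\},\qquad \Gamma=\partial D .
\]
Then $\{|u|\le3/2\}\subset D\subset\{|u|\le7/2\}$. For $|u|\ge3/2$, every term of $uW'/W=\sum_j(1-u_j/u)^{-1}$ has argument at most $\arcsin(2/3)$ in modulus. Hence $|W|$ increases along rays there, and $\Gamma$ is a smooth polar graph $\rho(\vartheta)e^{i\vartheta}$ with $|\rho'/\rho|<1$. Its length is bounded by an absolute constant.

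Let $\mathcal A$ be the real Banach algebra of functions that are continuous on $D$, holomorphic inside, and real on the real axis. It carries the supremum norm.

On $|u|>1$, take the holomorphic branch $\sqrt W\sim(2u/5)^n$. Let $g\in\Pol_n$ be the polynomial part of its Laurent series. On $|u|=5/4$ we have $|\sqrt W|\le0.9^n=\eta^3$. Cauchy's estimates for the negative Laurent coefficients give
\[
|g-\sqrt W|\le10\eta^3\qquad(|u|\ge11/8).
\]
Thus $1/2\le|g|\le2$ on $\Gamma$, and $E_0=g^2-W$ satisfies $\|E_0\|\le C\eta^3$.

\emph{Step 3: division by $g$.} On $\Gamma$ each $|u-u_j|$ is at least $1/2$. Within distance $2/n$ of $\Gamma$, we therefore have $|\sqrt W|\le(1+4/n)^n$ and $|g|\le C$. It follows that
\[
|g(\zeta)-g(u)|\le Cn|\zeta-u|\qquad(\zeta,u\in\Gamma).
\]
Here Cauchy's estimate covers $|\zeta-u|\le1/n$, and the bound $|g|\le2$ covers the rest. For $H\in\mathcal A$, Hermite's formula
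\[
H^\flat(u)=\frac1{2\pi i}\int_\Gamma\frac{H(\zeta)}{g(\zeta)}\,\frac{g(\zeta)-g(u)}{\zeta-u}\,d\zeta
\]
gives a linear decomposition $H=H^\flat+gH^\sharp$ with $H^\flat\in\Pol_{n-1}$ and $H^\sharp\in\mathcal A$. By the bounds on $\Gamma$ and the maximum principle, both parts have norm at most $Cn\|H\|$.

Now set $r=-H^\flat$, $h=(H^\sharp/(2\omega))^\flat$, and $K=-2\omega\,(H^\sharp/(2\omega))^\sharp$. Then $H=2\omega gh-r-g^2K$. The linear map
\[
\mathcal L(h,r,K)=2\omega gh-r-g^2K,\qquad
\mathcal L:\Pol_{n-1}\times\Pol_{n-1}\times\mathcal A\to\mathcal A,
\]
thus has a linear right inverse $\mathcal R$ with $\|\mathcal R\|\le Cn^2$, for the maximum norm on the product.

\emph{Step 4: the exact solution.} Let $\hat p,\hat q$ be the degree-$d$ Taylor polynomials of $p_*,q_*$ at $0$. Since $3.5/4<0.9$, we have $\|\hat p-p_*\|+\|\hat q-q_*\|\le C\eta^3$. For $h,r\in\Pol_{n-1}$, put
\[
q=\hat q+\eta(g+h),\qquad p=\hat p+\eta\,m(g+h)+\eta^2r .
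\]
Both belong to $\Pol_d$. With $a=\hat q-q_*$ and $s=q-q_*=a+\eta(g+h)$,
\begin{equation}\label{eq:res}
\eta^{-2}\big(p_*+ms+\Psi(u,s)-p\big)=\omega(g+h)^2-r+E(h),
\end{equation}
where
\[
E(h)=\eta^{-2}\Big(p_*-\hat p+ma+\omega\big(a^2+2\eta a(g+h)\big)+s^3\Psi_1(u,s)\Big).
\]
On the ball $\|h\|\le1$ we have $\|s\|\le C\eta$. Both the norm and the Lipschitz constant of $E$ are therefore at most $C\eta$ on that ball.

We require \eqref{eq:res} to equal $(\omega+K)W$ for some $K\in\mathcal A$. Since $W=g^2-E_0$, this is the equation
\[
\mathcal L(h,r,K)=\mathcal N(h,r,K):=-\omega h^2-E(h)-(\omega+K)E_0 .
\]
On the closed ball of radius $\sqrt\eta$, the map $\mathcal N$ has norm at most $C\eta$ and Lipschitz constant at most $C\sqrt\eta$. Because $n^2\sqrt\eta\to0$, the map $\mathcal R\mathcal N$ is a contraction of that ball into itself. Its fixed point solves the equation.

Since $W$ vanishes on $U$, \eqref{eq:expand} and \eqref{eq:res} give $\varphi(q)=p$ on $U$, which is \eqref{eq:twin}. Finally, $\|p-p_*\|+\|q-q_*\|\le C\eta$, and $D$ contains the disc of radius $3/2$. Cauchy's estimate gives the same bound in $C^1(I)$, so $p$ and $q$ are admissible for large $d$. The stated rate follows from $0.9^{1/3}<0.97$.
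\end{proof}

The choice $\tilde L=L$ is allowed. For large $d$, a preplanned trajectory without speed measurement therefore needs at least $2d-1$ settings to determine the lateral LiDAR offset of every vehicle, even when the wheelbase is known.

\section{Conclusion}
Joint steering and extrinsic calibration remains globally possible without speed or wheelbase information, provided the increasing steering law is a polynomial of bounded degree. Up to degree two, any list of settings that meets the parameter count is sufficient. From degree three on, no strategy meets that count. Adaptive driving needs exactly one extra setting, whereas the best preplanned trajectory needs $2d+O(1)$. For $d\ge3$, the exact additive constant in the preplanned count is not determined here.

These are worst-case statements about constant-steering segments, exact measurements, and slip-free motion. For any one vehicle, $d+4$ random settings suffice almost surely by Sontag's result. A continuous steering sweep visits infinitely many settings and lies outside the count. The lower bounds concern finite calibration procedures that must succeed on every vehicle in the class.

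\begin{thebibliography}{99}
\bibitem{mishra} S. Mishra, Observability analysis of joint steering and extrinsic calibration, arXiv:2609.05498, 2026.
\bibitem{companion} S. Mishra, A. Dhar, S. Majumdar, and N. Arulselvan, Online joint calibration of steering offset and planar LiDAR extrinsics for wheeled mobile robots, arXiv:2608.26789, 2026.
\bibitem{censi} A. Censi, A. Franchi, L. Marchionni, and G. Oriolo, Simultaneous calibration of odometry and sensor parameters for mobile robots, \emph{IEEE Trans. Robotics} 29 (2013).
\bibitem{kallasi} F. Kallasi, D. Lodi Rizzini, F. Oleari, M. Magnani, and S. Caselli, A novel calibration method for industrial AGVs, \emph{Robotics and Autonomous Systems} 94 (2017), 75--88.
\bibitem{zd} J. Zienkiewicz and A. Davison, Extrinsics autocalibration for dense planar visual odometry, \emph{J. Field Robotics} 32 (2015).
\bibitem{s96} E. D. Sontag, Critical points for least-squares problems involving certain analytic functions, with applications to sigmoidal nets, \emph{Adv. Comput. Math.} 5 (1996), 245--268.
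\bibitem{s02} E. D. Sontag, For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification, \emph{J. Nonlinear Sci.} 12 (2002), 553--583.
\bibitem{s26} E. D. Sontag, When can one identify $r$ parameters with $r+1$ experiments in which the first $r$ are predetermined?, arXiv:2612.47474, 2026.
\bibitem{ot} V. Ovsienko and S. Tabachnikov, \emph{Projective Differential Geometry Old and New}, Cambridge University Press, 2005.
\bibitem{conic} G. Jakli\v c, J. Kozak, M. Krajnc, V. Vitrih, and E. \v Zagar, High-order parametric polynomial approximation of conic sections, \emph{Constr. Approx.} 38 (2013).
\bibitem{bhs} C. de Boor, K. H\"ollig, and M. Sabin, High accuracy geometric Hermite interpolation, \emph{Comput. Aided Geom. Design} 4 (1987), 269--278.
\end{thebibliography}

\end{document}
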